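# Sharp bounds, exact inference and minimax rates with outcomes truncated by death in multi-arm trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of survivor average causal effects in multi-arm trials rely on untestable restrictions on the outcome, such as principal ignorability. We determine what a trial can reveal without any such restriction, and how accurately, when survival time is monotone in the treatment level. First, we give sharp bounds in closed form for the mean outcome of every principal stratum under every arm that it survives. The bounds use the survival times of all intermediate arms, and omitting one arm can turn point identification into a vacuous interval. Second, although the plug-in bound is nonregular, a trial with no treatment effect is least favorable for it at every sample size. This gives exact confidence limits, and a closed-form version through the largest eigenvalue of a Wishart matrix. Third, with $n$ participants allocated equally to $J$ arms, the minimax error for the sharp always-survivor bound has order $\min(1,J/\sqrt n)$, with no logarithmic factor, and the plug-in estimator attains it. Uniformly consistent estimation is thus possible exactly when $J=o(\sqrt n)$. We also give a sharp sensitivity analysis in which one parameter covers all violations of monotonicity.

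*Keywords:* Exact confidence limit; Last passage percolation; Minimax rate; Multiple treatments; Partial identification; Principal stratification.

## 1 Introduction

When a trial participant dies before the outcome visit, the outcome does not exist, and the survivors of different arms are no longer comparable. Principal stratification (Frangakis and Rubin, 2002) restores a causal comparison by restricting it to people who would be alive under each treatment compared. The resulting survivor average causal effect (SACE) concerns a latent subgroup, so randomization does not identify it. One must either restrict how the outcome varies across strata or report bounds. For two arms, the first route includes principal ignorability (Ding and Lu, 2017; Jiang et al., 2022). The second leads to trimming bounds (Zhang and Rubin, 2003; Imai, 2008; Lee, 2009), and sensitivity bounds lie between the two (Chen et al., 2026).

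Less is known with several arms. Wang et al. (2017) gave tests for binary outcomes. Luo et al. (2023) obtained identification from an instrument or a linear model, as well as bounds. Tong et al. (2024), our starting point, constructed doubly robust estimators under monotonicity and principal ignorability. Relaxing these assumptions in their framework requires specifying $2^J-J-1$ and $J(J-1)/2$ unidentified functions, respectively. These multi-arm methods use survival status only at the outcome visit. Yang and Small (2016) and Yang and Ding (2018) showed in two-arm studies that later survival can narrow the bounds. Table 1 summarizes this work.

General characterizations of sharp bounds through optimal transport and linear programming are also available (Ji et al., 2023; Gao et al., 2024). Most recently, Semenova et al. (2026) obtained efficient estimators for a wide class of principal stratum bounds, asymptotically and under regularity conditions. To our knowledge, neither a least favorable finite-sample law nor the dependence of the optimal error on the number of arms was known for the bounds studied here.

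**Table 1.** Methods for outcomes truncated by death.

| | Arms | Restriction on the outcome | Later survival | Main result |
|---|---|---|---|---|
| Imai (2008); Lee (2009) | 2 | None needed | No | Sharp bounds |
| Yang and Small (2016) | 2 | Ranked stratum means | Yes | Narrower bounds |
| Luo et al. (2023) | Fixed | Instrument or linear model, for identification | No | Identification; bounds |
| Tong et al. (2024) | Fixed | Principal ignorability | No | Double robustness |
| This article | May grow with $n$ | None | Yes | Sharp bounds; exact limits; minimax rate |

In this article, we drop principal ignorability and solve the resulting problems of identification, inference and optimal estimation. The common idea is that ordered arms act like queues in series. It gives the identified set for the joint law of the stratum and the outcome under any arm. For two variables, the extremal ordered coupling is due to Arnold et al. (2020) and Nutz and Wang (2022), and our nested construction borrows from the multiclass queues of Ferrari and Martin (2007). A coupling then reduces inference under an arbitrary law to one queueing system with a known law. Finally, a recursive construction shows that no estimator improves on the plug-in rate. This contrasts with nonsmooth functionals such as the $L_1$ distance, where polynomial approximation gains a logarithmic factor (Cai and Low, 2011; Jiao et al., 2018).

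Section 2 sets up the problem. Section 3 treats identification, Section 4 estimation and inference, and Section 5 violations of monotonicity. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Notation, estimands and assumptions

We observe $n$ independent copies of $(Z,T,Y)$, where $Z\in\{1,\dots,J\}$ is the assigned arm and $J\ge2$. Let $T(z)\in[0,\infty)$ be the time lived after the outcome visit under arm $z$, capped at a common end of follow-up. Death before the visit is coded $T(z)=0$, and $S(z)=\mathbf 1\{T(z)>0\}$. The outcome $Y(z)\in[0,1]$ is defined only when $S(z)=1$. The observed values are $T=T(Z)$ and $Y=Y(Z)$.

**Assumption 1** (*Randomization*). $Z$ is independent of all potential values, and $\pi_z=\Pr(Z=z)>0$ is known.

**Assumption 2** (*Monotonicity*). $T(1)\le T(2)\le\dots\le T(J)$.

Assumption 2 is the usual monotonicity of survival status, imposed throughout follow-up. The theory uses only the ordering, so other choices of $T$ are possible. The choice $T=S$ gives the assumption of Tong et al. (2024). The choice $T=S(1+Y)$ adds monotone treatment response (Manski, 1997) among survivors.

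The data identify the subprobability measures
$$\nu_z=\Pr\{T>0,\ (T,Y)\in\cdot\mid Z=z\}.$$
For a measure $h$ of this kind, $|h|$ is its mass, $h(I)$ means $h(T\in I)$, and $h(I;B)$ means $h(T\in I,Y\in B)$. Put $p_z=|\nu_z|$, $p_0=0$ and $\bar F_z(t)=\nu_z(t,\infty)$.

A law of the potential values is *compatible* if it satisfies Assumption 2 and reproduces every $\nu_z$. By quantile coupling, such a law exists exactly when
$$\bar F_1(t)\le\dots\le\bar F_J(t)\qquad\text{for all }t\ge0.\tag{1}$$
Let $\mathcal P$ be the class of observed laws satisfying (1). We assume nothing about densities or ties.

The principal strata are the values of $A=\min\{z:S(z)=1\}$, with $A=J+1$ if there is no such $z$. For $0\le b<a\le z$ with $e=p_a-p_b>0$, our estimands are
$$\mu_{ba}(z)=E\{Y(z)\mid b<A\le a\}.$$
Taking $b=a-1$ gives all the stratum means $\mu_g(z)$ of Tong et al. (2024), with $g=J+1-a$. Taking $b=0$ gives the SACE of arm $z$ against arm $a$, which is $\mu_{0a}(z)-E(Y\mid Z=a,T>0)$. The second term is identified, so sharp bounds on $\mu_{0a}(z)$ give sharp bounds on this SACE. The always-survivor mean is $\mu_{01}(z)$.

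## 3 Identification

### 3.1 The identified set

For $1\le a\le z$, a *cut ending at* $t\in[0,\infty]$ is a sequence $0=t_{a-1}\le t_a\le\dots\le t_z=t$. Suppose $0<T(a)\le\dots\le T(z)\le t$. Taking the first $j\ge a$ with $T(j)\le t_j$ shows that
$$T(j)\in(t_{j-1},t_j]\quad\text{for some } j\in\{a,\dots,z\}.\tag{2}$$
Hence $\Pr\{A\le a,\,T(z)\le t\}$ is at most
$$D_{az}(t)=\inf_{\text{cuts ending at }t}\ \sum_{j=a}^z\nu_j(t_{j-1},t_j].\tag{3}$$
Set $D_{0z}=0$. For $1\le a<z$, we have $D_{az}(t)=\inf_{s\le t}\{D_{a,z-1}(s)+\nu_z(s,t]\}$. This is the output of a queue with input $D_{a,z-1}$ and service capacity $\nu_z$. The next theorem shows that these inequalities contain all the information in the trial.

**Theorem 1** (*Identified Set*). Let $P\in\mathcal P$ and fix $z$. Measures $h_1,\dots,h_z$ satisfy $h_a=\Pr\{A\le a,\ (T(z),Y(z))\in\cdot\}$ for all $a\le z$ under some compatible law if and only if
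$$h_1\le\dots\le h_z=\nu_z,\qquad |h_a|=p_a,\qquad h_a(0,t]\le D_{az}(t)\quad\text{for all }a,t.\tag{4}$$

### 3.2 Sharp bounds

For a Borel set $B\subseteq[0,1]$, define
$$r(B)=\min\Big[e,\ \inf_{0\le s\le t\le\infty}\big\{D_{az}(s)+\nu_z((s,t];B)+\bar F_z(t)-p_b+D_{bz}(t)\big\}\Big].\tag{5}$$

**Theorem 2** (*Sharp Bounds*). Let $P\in\mathcal P$. The maximum of $\Pr\{b<A\le a,\ Y(z)\in B\}$ over compatible laws is $r(B)$. For any nested family of sets $B$, one compatible law attains all these maxima. The identified set of $\mu_{ba}(z)$ is $[\mu^-,\mu^+]$, where
$$\mu^-=1-\frac1e\int_0^1r([0,y])\,dy,\qquad \mu^+=\frac1e\int_0^1r((y,1])\,dy.$$

When $b=0$, it is optimal in (5) to take $t=\infty$ and to leave the last interval in $D_{az}(s)$ empty. Then $r(B)$ reduces to
$$v(B)=\inf_{\text{cuts ending at }\infty}\Big\{\sum_{j=a}^{z-1}\nu_j(t_{j-1},t_j]+\nu_z((t_{z-1},\infty);B)\Big\}.\tag{6}$$
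When $T=S$, formula (5) becomes $\min\{e,\nu_z(Y\in B)\}$, the classical trimming bound. In general, every arm can matter.

**Example 1.** Let half of the population have $T(j)=j+1$ and outcome $1$ in every arm $j$. Let the other half have $T(j)=j-1$ and, when alive, outcome $0$. Under any compatible law, a person with $T(j)=j+1$ cannot have $T(j+1)=j$, and so has $T(j+1)=j+2$. The data therefore identify $\mu_{01}(J)=1$.

Now omit any one arm $k$ with $1<k<J$. Between arms $k-1$ and $k+1$, the moves $k\to k$ and $k-2\to k+2$ are both allowed. The two halves can trade places, and the identified set becomes $[0,1]$.

## 4 Estimation and inference

### 4.1 Plug-in estimator

Let $\hat\nu_j$ give weight $1/(n\pi_j)$ to each survivor in arm $j$. Substituting these measures defines $\hat p_z$, $\hat e$, $\hat D_{az}$, $\hat r$, $\hat v$ and $\hat\mu^\pm$. We truncate $\hat\mu^\pm$ to $[0,1]$ and set them to $1/2$ if $\hat e\le0$. The empirical measures need not satisfy (1).

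The queue recursion computes $\hat v(B)$ in one pass. Discard the units of arm $z$ with $Y\notin B$, and sort the remaining survivors of arms $a,\dots,z$ by $T$, breaking ties by arm. Start counters $x_a,\dots,x_z$ at zero and put $x_{a-1}=\infty$. At each unit of arm $j$, replace $x_j$ by $\min\{x_j+1/(n\pi_j),x_{j-1}\}$. The final value of $x_z$ is $\hat v(B)$.

### 4.2 Exact confidence limits

The estimator $\hat v(B)$ is a minimum over many cuts. It is biased downward, which makes the estimated bounds too narrow. Many cuts can be optimal at once, and then it is not asymptotically normal. Nevertheless, its worst case can be found exactly.

Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the assignments. Let $\hat\lambda_j$ give weight $1/(n\pi_j)$ to each $U_i$ with $Z_i=j$. Define
$$W_n(u)=\inf_{0=u_{a-1}\le\dots\le u_z=u}\ \sum_{j=a}^z\hat\lambda_j(u_{j-1},u_j],\qquad \Psi_u(x)=\Pr\{W_n(u)\le x\}.$$
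The function $\Psi_u$ depends only on the design and can be tabulated by simulation.

**Theorem 3** (*Least Favorable Law*). Fix $1\le a\le z$, a nonempty Borel set $B$ and $\alpha\in(0,1)$. The following hold for every $n$.

(i) For every $P\in\mathcal P$ and every $x$, $\Pr\{\hat v(B)\le x\}\le\Psi_{v(B)}(x)$. For each $u\in[0,1]$, equality holds under a law with $v(B)=u$ and no treatment effect.

(ii) The limit $\bar v=\sup\{u\in[0,1]:\Psi_u(\hat v(B))>\alpha\}$ satisfies $\Pr\{v(B)\le\bar v\}\ge1-\alpha$ throughout $\mathcal P$.

(iii) Every nondecreasing function of $\hat v(B)$ with this coverage is at least $\bar v$.

Parts (ii) and (iii) follow from (i) by the argument of Buehler (1957). When $a=z$, the construction is that of the Clopper–Pearson limit. With several arms, a random matrix representation gives a more conservative limit in closed form.

**Theorem 4** (*Closed-Form Limits*). Let $\pi_j=1/J$ for all $j$, let $P\in\mathcal P$, and put $\ell=z-a+1$. For every $n$ and $x\ge0$,
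$$\Pr\Big\{\sqrt{v(B)}>\sqrt{\hat v(B)+J/n}+\sqrt{J/n}\,\big(\sqrt\ell+x\big)\Big\}\le2\exp(-x^2).\tag{7}$$
Let $\underline p\ge0$ be a level $1-\alpha/3$ lower confidence limit for $p_a$, and put
$$\gamma=J/n+2\sqrt{J/n}\,\big\{\sqrt\ell+\sqrt{1+\log(6/\alpha)}\big\}.$$
With probability at least $1-\alpha$, the identified set of $\mu_{0a}(z)$ is contained in
$$\Big[\,1-\frac{\int_0^1\hat v([0,y])\,dy+\gamma}{\underline p},\ \ \frac{\int_0^1\hat v((y,1])\,dy+\gamma}{\underline p}\,\Big],$$
which is read as $[0,1]$ if $\underline p=0$.

### 4.3 Minimax rate

A mean within one arm is estimated with error of order $\sqrt{J/n}$. When all arms are used, the margin in Theorem 4 has the larger order $J/\sqrt n$. The next theorem shows that no method avoids this cost.

**Theorem 5** (*Minimax Rate*). Let $\pi_j=1/J$ for all $j$. There are absolute constants $c,C>0$ such that the following hold for all $J\ge2$ and $n\ge1$.

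(i) For every $P\in\mathcal P$ and every estimand $\mu_{ba}(z)$,
$$E|\hat\mu^--\mu^-|+E|\hat\mu^+-\mu^+|\le\frac{C}{p_a-p_b}\sqrt{\frac{Jz}{n}}.$$

(ii) Let $\mu^+$ be the sharp upper bound for $\mu_{01}(J)$, and put $\eta=c\min(1,J/\sqrt n)$. For every estimator $\tilde\mu$, some $P\in\mathcal P$ with $p_1\ge1/2$ and binary $Y$ has $\Pr(|\tilde\mu-\mu^+|\ge\eta)\ge0.49$.

(iii) Suppose an upper confidence limit for $\mu_{01}(J)$ has level $1-\alpha$ whenever Assumptions 1 and 2 hold. Under some such $P$, it exceeds $\mu^+$ by at least $\eta$ with probability at least $0.99-\alpha$.

In particular, for the always-survivor mean under arm $J$,
$$\inf_{\tilde\mu}\ \sup_{P\in\mathcal P:\ p_1\ge1/2}E|\tilde\mu-\mu^+|\ \asymp\ \min\Big(1,\frac J{\sqrt n}\Big).$$
The same holds for $\mu^-$, on replacing $Y$ by $1-Y$. If $\sqrt n\lesssim J=o(n)$, each arm's distribution function can be estimated consistently, but the sharp bounds cannot be estimated uniformly consistently.

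The lower bound hides a cheap cut among the arms, a problem related to the trail detection of Arias-Castro et al. (2008). We match the marginal frequencies of two priors at every scale of a recursive partition. Each scale essentially squares their statistical distance, while the losses in separation are summable. Recursive block constructions also appear in query lower bounds for longest increasing subsequences (Newman and Varma, 2021).

## 5 Sensitivity analysis under violations of monotonicity

We now bound the total share of violators, as Semenova et al. (2026) do in the two-arm selection model.

**Assumption 3** (*Approximate Monotonicity*). $\Pr\{T(1)\le\dots\le T(J)\}\ge1-\varepsilon$.

All $2^J$ strata may now be present, and the share of always-survivors is no longer identified.

**Theorem 6** (*Sharp Sensitivity Bound*). Let $P\in\mathcal P$, $z\ge2$, $0\le\varepsilon<p_1$ and $\varepsilon\le1-p_z$. Define $v$ by (6) with $a=1$. Under Assumptions 1 and 3, the largest value of $E\{Y(z)\mid S(1)=\dots=S(J)=1\}$ consistent with $P$ is
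$$\max_{p_1-\varepsilon\le w\le p_1}\ \frac1w\int_0^1\min\big\{w,\ \nu_z(Y>y),\ v((y,1])+\varepsilon-p_1+w\big\}\,dy.$$
The smallest value is obtained by applying this to $1-Y$.

Here $w$ is the unknown always-survivor share. The worst case over all patterns of violation is a one-dimensional maximization involving the same function $v$, so the limits of Section 4.2 apply to its ingredients.

## 6 Discussion

We have described what a multi-arm trial identifies about principal stratum means under monotonicity alone, given finite-sample confidence limits for the pairwise survivor populations, and found the optimal rate of estimation. These bounds can be reported beside the doubly robust estimates of Tong et al. (2024) to show how much of a conclusion rests on principal ignorability.

Several limitations remain. When later survival is used, Assumption 2 is stronger than monotonicity at the outcome visit, and we allow no censoring before the common end of follow-up. For contrasts in which neither mean is identified, subtracting bounds is valid, but we do not claim that it is sharp. Theorems 1 and 2 can be applied within levels of a discrete covariate, while optimal rates with continuous covariates are not treated. The constant $c$ produced by our proof is very small, so Theorem 5 determines the rate but offers no numerical guidance for small $J$. We report no simulations or data analysis.

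---

# Supplementary Material

## S1 Summary and cited results

Section S2 proves Theorems 1 and 2, Section S3 proves Theorems 3 and 4, Section S4 proves Theorem 5, and Section S5 proves Theorem 6.

We use the following result of Johansson (2000, Proposition 1.4, Remark 1.5 and Theorem 1.6). Let $H(k,\ell)$ be the largest sum of independent standard exponential weights along an up-right lattice path from $(1,1)$ to $(k,\ell)$.

**(J1)** $H(k,\ell)$ has the law of the squared operator norm of a $k\times\ell$ matrix whose entries have independent $N(0,1/2)$ real and imaginary parts.

**(J2)** $N^{-1}EH(Nk,N\ell)\to(\sqrt k+\sqrt\ell)^2$ as $N\to\infty$.

We also use Gaussian concentration, the Dvoretzky–Kiefer–Wolfowitz and Pinsker inequalities, and the fact that a Poisson variable with integer mean $n$ has median $n$.

## S2 Proof of the identification results

**Lemma 1.**

(a) For arbitrary finite measures $\nu_j$ and $t\le t'$, we have $0\le D_{az}(t')-D_{az}(t)\le\nu_z(t,t']$. Also $D_{az}\le D_{a,z-1}$ if $a<z$.

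(b) If $P\in\mathcal P$ and $0\le b\le a\le z$, then $0\le D_{az}-D_{bz}\le p_a-p_b$.

(c) If $P\in\mathcal P$, then $D_{az}\ge p_a-\bar F_z$, and $D_{az}$ is the distribution function of a measure $d_{az}$ of mass $p_a$ that is at most the $T$-marginal of $\nu_z$.

*Proof.* For the three inequalities in (a), respectively truncate a cut at $t$, lengthen its last interval, and take its last interval empty.

For (b), it suffices to take $a=b+1$. If $b=0$, use $D_{1z}\le D_{11}\le p_1$. If $b\ge1$, an empty first interval gives $D_{bz}\le D_{b+1,z}$. For the other inequality, merge the first two intervals and use $\nu_{b+1}(0,t_b]\le\nu_b(0,t_b]+p_{b+1}-p_b$, which is (1).

Since $D_{zz}=p_z-\bar F_z$, part (b) gives $p_a-\bar F_z\le D_{az}\le p_a$. Together with (a) and $D_{az}(0)=0$, this proves (c). ∎

### S2.1 Proof of Theorem 1

Necessity follows from (2). For sufficiency, we construct the $T$-marginals backward through the arms.

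Suppose that $2\le j\le z$ and that measures $h_1,\dots,h_j$ on $(0,\infty)$ satisfy (4) for arm $j$. Write $\nu$ for the $T$-marginal of $\nu_{j-1}$, and put $h_0=0$. For $0\le a\le j-1$, define
$$Q_a(t)=\sup_{s\ge t}\{h_a(t,s]-\nu(t,s]\},\qquad K_a(t)=h_a(0,t]+Q_a(t).$$
The function $Q_a$ is nonnegative and nondecreasing in $a$.

By Lemma 1(a), for $s\ge t$,
$$h_a(0,s]\le D_{aj}(s)\le D_{a,j-1}(s)\le D_{a,j-1}(t)+\nu(t,s].$$
Hence $K_a\le D_{a,j-1}$. In particular $K_a(0)=0$, while $K_a(\infty)=p_a$.

For $t<t'$, splitting the supremum at $t'$ gives
$$K_a(t')-K_a(t)=\min\Big[\nu(t,t'],\ Q_a(t')+\inf_{t\le s\le t'}\{\nu(t,s]+h_a(s,t']\}\Big].$$
The right side lies between $0$ and $\nu(t,t']$ and is nondecreasing in $a$. Thus the $K_a$ are distribution functions of measures $0=k_0\le k_1\le\dots\le k_{j-1}\le\nu$. Comparing masses gives $k_{j-1}=\nu$, so these measures satisfy (4) for arm $j-1$. Moreover,
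$$(k_a-k_{a-1})(0,t]-(h_a-h_{a-1})(0,t]=Q_a(t)-Q_{a-1}(t)\ge0.$$
The law of stratum $a$ in arm $j-1$ is therefore stochastically below its law in arm $j$.

Iterating gives, for each $a\le z$, stochastically increasing laws of $T(a),\dots,T(z)$ in stratum $a$. Draw stratum $a$ with probability $p_a-p_{a-1}$. Set $T(j)=0$ for $j<a$, and generate $T(a),\dots,T(z)$ as quantiles of one uniform variable. With the remaining probability, set $T(1)=\dots=T(z)=0$. These variables are ordered and have the observed laws.

For the arms above $z$, write $T(z)$ as the quantile transform of a uniform variable, randomizing at atoms, and use that variable in each later arm. Condition (1) preserves the order. Finally, in stratum $a\le z$ draw $Y(z)$ given $T(z)$ according to the prescribed measure $h_a-h_{a-1}$. Draw each other $Y(j)$ given $T(j)$ according to $\nu_j$. ∎

### S2.2 Proof of Theorem 2

Put $d=d_{az}$, and let $d'$ be the $T$-marginal of $\nu_z$ minus $d_{bz}$. Then $d'(t,\infty)=\bar F_z(t)-p_b+D_{bz}(t)$. Below, $L$ ranges over initial intervals of $(0,\infty)$ and $R$ over final intervals. They may be open, closed or empty. Define
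$$\mathcal H=\{h:\ 0\le h\le\nu_z,\ |h|\le e,\ h(L)\le d(L)\text{ for all }L,\ h(R)\le d'(R)\text{ for all }R\}.$$
Identifying $h$ with its density makes $\mathcal H$ a convex, weakly compact subset of $L^2(\nu_z)$. By Lemma 1(c),
$$d(L)\ge p_a-\nu_z(L^c),\qquad d'(R)\ge\nu_z(R)-p_b.\tag{8}$$

**Lemma 2.** A measure $h$ equals $\Pr\{b<A\le a,\ (T(z),Y(z))\in\cdot\}$ under some compatible law if and only if $h\in\mathcal H$ and $|h|=e$.

*Proof.* Necessity follows from Theorem 1, since $h\le h_a$ and $h\le\nu_z-h_b$.

Conversely, let $x_i=\min\{(p_i-p_b)^+,e\}$. Define $h_i$ as the sum of two parts: the part of $h$ of mass $x_i$ with the largest values of $T$, and the part of $\nu_z-h$ of mass $p_i-x_i$ with the largest values of $T$. Split ties proportionally. The $h_i$ are nested and have masses $p_i$, with $h_z=\nu_z$ and $h_a-h_b=h$.

Fix $t$. Then $h_i(0,t]=f_i^++g_i^+=\max(0,f_i,g_i,f_i+g_i)$, where
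$$f_i=x_i-h(t,\infty),\qquad g_i=p_i-x_i-\bar F_z(t)+h(t,\infty).$$
Lemma 1 bounds each term by $D_{iz}(t)$. First, $f_i+g_i=p_i-\bar F_z(t)\le D_{iz}(t)$. The other terms are bounded as follows.

- If $i\le b$, then $f_i\le0$ and $g_i\le D_{bz}(t)-(p_b-p_i)\le D_{iz}(t)$.
- If $b\le i\le a$, then $f_i\le D_{az}(t)-(p_a-p_i)\le D_{iz}(t)$ and $g_i\le D_{bz}(t)\le D_{iz}(t)$.
- If $i\ge a$, then $0\le f_i\le D_{az}(t)\le D_{iz}(t)$ and $g_i\le f_i+g_i$.

So Theorem 1 applies. ∎

**Lemma 3.** Every $h\in\mathcal H$ has $h(Y\in B)\le r(B)$. Every $h^0\in\mathcal H$ concentrated on $\{Y\in B\}$ lies below some $h\in\mathcal H$ that is concentrated on $\{Y\in B\}$ and has mass $r(B)$.

*Proof.* For the first claim, split the time axis at $s$ and $t$.

For the second, choose by compactness an $h\ge h^0$ of largest mass among the members of $\mathcal H$ concentrated on $\{Y\in B\}$. We need $|h|\ge r(B)$, so assume $|h|<e$. Call an interval *tight* if its constraint holds with equality. By continuity of measures, there are a largest tight initial interval $L$ and a largest tight final interval $R$.

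If $L$ and $R$ met, they would cover $(0,\infty)$, and (8) would give
$$|h|\ge d(L)+d'(R)-\nu_z(L\cap R)\ge e.$$
Hence they are disjoint. Let $M$ be the interval between them.

We claim that $h(M)=\nu_z(M;B)$. Otherwise, some compact interval $[s,t]\subseteq M$ has $h[s,t]<\nu_z([s,t];B)$. Every initial interval containing $s$ has positive slack. The least such slack is attained, because a minimizing sequence has a monotone subsequence whose union or intersection is again an initial interval containing $s$. The same holds for final intervals containing $t$. No other initial or final interval meets $[s,t]$. We can therefore add to $h$ a small multiple of $\nu_z-h$ restricted to $[s,t]\times B$, which contradicts maximality.

Thus $|h|=d(L)+\nu_z(M;B)+d'(R)$. This is a limit of expressions in the infimum in (5), so $|h|\ge r(B)$. ∎

We finish with the greedy argument for polymatroids (Edmonds, 1970). By (8), $r([0,1])=e$. Given $B_1\subseteq\dots\subseteq B_k=[0,1]$, apply Lemma 3 successively, starting from zero. This gives $h\in\mathcal H$ of mass $e$ with $h(Y\in B_i)=r(B_i)$ for all $i$. Weak compactness and the finite intersection property extend this to any nested family. Lemma 2 realizes $h$ by a compatible law.

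Integrating over the sets $(y,1]$, or over the sets $[0,y]$, shows that $\mu^+$ and $\mu^-$ are valid and attained. Mixtures of compatible laws give the values between them. ∎

## S3 Proof of the finite-sample results

**Lemma 4** (*Rank Coupling*). Fix a compatible law and an event $\mathcal E\subseteq\{A\le a\}$. Let $\hat\nu_j^{\mathcal E}$ be the part of $\hat\nu_j$ contributed by units in $\mathcal E$. The sample and the variables $U_i$ can be coupled so that, almost surely, every cut satisfies
$$\sum_{j=a}^z\hat\nu_j^{\mathcal E}(t_{j-1},t_j]\ \ge\ W_n\big(\Pr\{\mathcal E,\ T(z)\le t_z\}\big).$$

*Proof.* Let $w=\Pr(\mathcal E)$, which we may assume is positive. Let $G_j$ be the distribution function of $T(j)$ given $\mathcal E$. Then $G_a\ge\dots\ge G_z$ and $G_a(0)=0$.

For a unit with $Z_i=j\in\{a,\dots,z\}$, declare it a member of $\mathcal E$ if $U_i<w$, and in that case set $T_i=G_j^{-1}(U_i/w)$. Draw all remaining variables from their conditional laws. The resulting sample has the correct law.

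Given a cut, put $u_{a-1}=0$ and $u_j=w\max_{a\le k\le j}G_k(t_k)$. Suppose that $Z_i=j$ and $U_i\in(u_{j-1},u_j]$. This interval is nonempty, so $u_j=wG_j(t_j)$. Also $u_{j-1}\ge wG_j(t_{j-1})$, by the ordering of the $G_j$ if $j>a$ and by $G_a(0)=0$ if $j=a$. Therefore the unit belongs to $\mathcal E$ and has $T_i\in(t_{j-1},t_j]$.

The left side of the claimed inequality is thus at least $W_n(u_z)$. Finally, $u_z\ge wG_z(t_z)$, and $W_n$ is nondecreasing by Lemma 1(a). ∎

### S3.1 Proof of Theorem 3

The law of the sample does not depend on which compatible law generated it. By Theorem 2, choose one under which $\mathcal E=\{A\le a,\ Y(z)\in B\}$ has probability $v(B)$. Every unit of $\mathcal E$ in arm $z$ has $Y\in B$. Lemma 4 therefore gives $\hat v(B)\ge W_n(v(B))$, which is the inequality in (i).

For equality, take $T(j)=U\mathbf 1(U\le u)$ and $Y(j)=y_0\in B$ in all arms. Then $v(B)=u$ and $\hat v(B)=W_n(u)$.

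For (ii), write $v=v(B)$. The event $\bar v<v$ implies $\Psi_v(\hat v)\le\alpha$. By (i), this has probability at most $\Pr\{\Psi_v(W_n(v))\le\alpha\}\le\alpha$.

For (iii), suppose a nondecreasing function $f$ is below $\bar v$ at $\hat v=x$. Then some $u>f(x)$ has $\Psi_u(x)>\alpha$. Under the law that gives equality in (i), $\Pr\{f(\hat v)<u\}\ge\Psi_u(x)>\alpha$. So $f$ lacks the required coverage. ∎

### S3.2 Proof of Theorem 4

Put $m=n/J$ and $v=v(B)$. By Theorem 3(i), it suffices to prove (7) with $W_n(v)$ in place of $\hat v(B)$.

Let $X_N$ be the least number of the first $N$ points $(Z_i,U_i)$ counted by a cut ending at $v$. Then $X_n=mW_n(v)$, and $X_N$ is nondecreasing in $N$. Take $N$ to be an independent Poisson variable with mean $n$. Since $\Pr(N\le n)\ge1/2$,
$$\Pr(X_n<k)\le2\Pr(X_N<k).$$

With $N$ points, the arms form independent Poisson processes of rate $m$. Run the recursion of Section 4.1 with unit weights. Counter $j$ increases at a point of arm $j$ exactly when it is below counter $j-1$. These are the dynamics of $\ell$ exponential servers in series, with an unlimited supply of customers at the first.

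After time is multiplied by $m$, the departure time of customer $k$ from server $j$ satisfies
$$H(k,j)=\max\{H(k-1,j),H(k,j-1)\}+\omega_{kj},$$
with zero boundary values and independent standard exponential service times $\omega_{kj}$. This is the recursion for the passage times of Section S1 (see Glynn and Whitt, 1991). Hence $\Pr(X_N<k)=\Pr\{H(k,\ell)>mv\}$.

Concatenating paths gives $EH(qk,q\ell)\ge q\,EH(k,\ell)$ for each positive integer $q$. By (J2), $EH(k,\ell)\le(\sqrt k+\sqrt\ell)^2$. The operator norm is $1$-Lipschitz in the matrix entries, so (J1) and Gaussian concentration give
$$\Pr\{\sqrt{H(k,\ell)}>\sqrt k+\sqrt\ell+x\}\le\exp(-x^2).$$
Let $k$ be the largest positive integer with $\sqrt k+\sqrt\ell+x<\sqrt{mv}$. The event in (7) is $\{X_n<k\}$, and it is empty if no such $k$ exists. This proves (7).

Next put $\xi_B=\{\sqrt{mv(B)}-\sqrt{m\hat v(B)+1}-\sqrt\ell\}^+$, so that $\Pr(\xi_B>x)\le2\exp(-x^2)$. Factoring a difference of squares and using $v(B)\le1$ gives
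$$v(B)-\hat v(B)\le m^{-1}+2m^{-1/2}(\sqrt\ell+\xi_B).\tag{9}$$
For $\tau\ge0$, integrating the tail gives $E(\xi_B^2-\tau)^+\le2\exp(-\tau)$. By Jensen's inequality, the same bound holds for $\bar\xi=\int_0^1\xi_{(y,1]}\,dy$. Markov's inequality gives $\Pr(\bar\xi^2>\tau+1)\le2\exp(-\tau)$.

Take $\tau=\log(6/\alpha)$ and integrate (9). With probability at least $1-\alpha/3$,
$$\int_0^1v((y,1])\,dy\le\int_0^1\hat v((y,1])\,dy+\gamma.$$
The same holds for the sets $[0,y]$. A union bound over these two events and $\{\underline p\le p_a\}$, followed by Theorem 2, completes the proof. ∎

## S4 Proof of the minimax rate

Throughout, $m=n/J$, and $C$ is an absolute constant that may change between lines.

### S4.1 Upper bound

We may assume $z\le m$, since otherwise the claim is trivial. For a measure $h\le\nu_z$ with empirical version $\hat h$,
$$E\sup_t|\hat h(t,\infty)-h(t,\infty)|\le Cm^{-1/2}.\tag{10}$$
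To see this, condition on the number of contributing units and apply the Dvoretzky–Kiefer–Wolfowitz inequality. That number is binomial with mean and variance at most $m$. The same bound holds for $\hat\lambda_z$, and $E|\hat p_j-p_j|\le m^{-1/2}$.

*Overestimation.* The infimum in (5) is an infimum of linear functionals of the measures $\nu_j$. Fix one whose true value is within $m^{-1/2}$ of the infimum. Its empirical version is a signed sum of five terms. Each term is $m^{-1}$ times a binomial variable with mean at most $3m$. Hence $E\{\hat r(B)-r(B)\}^+\le Cm^{-1/2}$.

*Underestimation.* By Lemma 2 with $b=0$, some compatible law has $\Pr\{A\le a,\ T(z)\le t\}=D_{az}(t)$ for all $t$. Lemma 4 with $\mathcal E=\{A\le a\}$ then gives $\hat D_{az}(t)\ge W_n(D_{az}(t))$ for all $t$ simultaneously. Lemma 1(a) gives $W_n(u)\ge W_n(1)-\hat\lambda_z(u,1]$. Therefore
$$\sup_t\{D_{az}(t)-\hat D_{az}(t)\}\le 1-W_n(1)+\sup_u\{\hat\lambda_z(u,1]-(1-u)\}.$$
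Apply (9) under the least favorable law with $v(B)=1$, and apply (10). The right side has mean at most $C\sqrt{z/m}$. The left side is nonnegative, as $t=0$ shows.

The same argument applies to $D_{bz}$ if $b\ge1$. The other terms of (5) are controlled uniformly in $s,t$ by (10). We conclude that $E|\hat r(B)-r(B)|\le C\sqrt{z/m}$ for every $B$.

Considering the cases $\hat e\ge e/2$ and $\hat e<e/2$ separately gives
$$|\hat\mu^+-\mu^+|\le\frac2e\Big\{\int_0^1|\hat r((y,1])-r((y,1])|\,dy+|\hat e-e|\Big\}.$$
The analogous inequality holds for $\mu^-$. This proves (i).

### S4.2 Lower bound

For $J=2$, take $T\equiv1$ and compare Bernoulli outcomes with means $1/2$ and $1/2+c'/\sqrt n$. For small $c'$, the sample laws are within $0.01$ in total variation, and the last two paragraphs of the proof apply with this gap. Assume from now on that $J\ge3$.

**Step 1: Trials indexed by patterns.** Fix $K$ with $2K+1\le J$, and fix $\kappa\in(0,1]$. A *pattern* is a set $\omega\subseteq\{1,\dots,K\}^2$. A *chain* is a set that is totally ordered coordinatewise. It is *strict* if both coordinates increase strictly. Let $\operatorname{ch}(\omega)$ and $\operatorname{ch}^*(\omega)$ be the largest sizes of a chain and of a strict chain in $\omega$.

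Define $P_\omega$ as follows.

- In every arm, start with mass $1/(4K)$ at each time $1,\dots,2K$, with $Y=1$.
- For each $(i,j)\in\omega$, move mass $\kappa/(4K)$ in arm $2i$ from time $2j-1$ to time $2j$.
- In arm $z$, add mass $\min\{\lfloor(z-1)/2\rfloor,K\}/(4K)$ at time $2K+1$, with $Y=0$.
- Put the remaining mass at $T=0$.

The moves raise $\bar F_{2i}$ by at most $1/(4K)$ at any time. The mass at time $2K+1$ rises by $1/(4K)$ from arm $2i$ to arm $2i+1$. Hence $P_\omega\in\mathcal P$. Also $p_1=1/2$ and $\mu^+=2v(\{1\})$.

A cut is a nondecreasing assignment of times to arms. A time in $\{1,\dots,2K\}$ costs less than $1/(4K)$ only if it equals $2j-1$ and is assigned to an arm $2i$ with $(i,j)\in\omega$. These pairs form a chain.

Conversely, take a strict chain. For each of its points $(i,j)$, assign time $2j-1$ to arm $2i$, and the following times to arm $2i+1$ until the next point of the chain. Assign earlier times to arm $1$. Assign time $2K+1$ to arm $J$, where it costs nothing because $Y=0$. The two observations give
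$$1-\frac{\kappa\operatorname{ch}(\omega)}{2K}\ \le\ \mu^+(P_\omega)\ \le\ 1-\frac{\kappa\operatorname{ch}^*(\omega)}{2K}.\tag{11}$$

**Step 2: Two random sets with equal marginals.** Let $q\ge2$ be an integer, and let $V$ be uniform on $\{0,\dots,q-1\}$. In the grid $\{0,\dots,q^2-1\}^2$, define
$$\Gamma^1=\{(i,\ i+V):0\le i<q^2-q\},$$
$$\Gamma^0=\{(i,\ i+[(V-2i)\bmod q]):0\le i<q^2-q\}.$$
Each grid point has the same probability of belonging to $\Gamma^0$ as to $\Gamma^1$.

The set $\Gamma^1$ is a strict chain of size $q^2(1-1/q)$. In $\Gamma^0$, the second coordinate falls by one when $i$ rises by one, except when the residue wraps around. This happens at most $2q-1$ times. Thus $\Gamma^0$ is a union of at most $2q$ decreasing runs, and each of its chains has at most $2q$ points.

**Step 3: Recursion.** Put $q_k=40\cdot2^k$ for $k\ge1$, so that $\sum_k1/q_k=1/40$. Put $K_0=1$ and $K_k=q_k^2K_{k-1}$. We define random patterns of level $k$ and type $x\in\{0,1\}$ on a grid of side $K_k$.

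At level $0$, type $0$ is empty and type $1$ is the single cell. At level $k$, divide the grid into $q_k^2\times q_k^2$ blocks of side $K_{k-1}$, and draw $\Gamma^x$ with $q=q_k$. Fill the blocks independently with patterns of level $k-1$, of type $1$ for blocks in $\Gamma^x$ and of type $0$ for all other blocks.

By induction, a pattern of type $1$ contains a strict chain of size at least
$$K_k\prod_{i\le k}(1-1/q_i)\ge 3K_k/4.$$

For type $0$, let $\sigma(\mathcal C)$ be the $\ell_1$ distance between the first and last points of a nonempty chain $\mathcal C$. We claim that
$$|\mathcal C|\le\rho_k\,\sigma(\mathcal C)+\beta_k,\qquad \rho_k=\sum_{1\le i<k}\frac5{q_i},\tag{12}$$
where $\beta_0=0$ and $\beta_k=5K_k/q_k=5q_kK_{k-1}$ for $k\ge1$.

The claim is vacuous at level $0$. At level $k$, the blocks that $\mathcal C$ visits form a chain, and there are at most $\sigma(\mathcal C)/K_{k-1}+3$ of them. The values of $\sigma$ for the pieces of $\mathcal C$ in these blocks sum to at most $\sigma(\mathcal C)$. At most $2q_k$ visited blocks have type $1$, and each contributes at most $2K_{k-1}$ points. Applying the induction hypothesis in the other blocks gives
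$$|\mathcal C|\le\Big(\rho_{k-1}+\frac{\beta_{k-1}}{K_{k-1}}\Big)\sigma(\mathcal C)+3\beta_{k-1}+4q_kK_{k-1}.$$
Since $3\beta_{k-1}\le q_kK_{k-1}$, this proves (12). As $\sigma(\mathcal C)\le2K_k$, every chain in a pattern of type $0$ has size at most $10K_k\sum_i1/q_i\le K_k/4$.

**Step 4: The two types are hard to distinguish.** Let the sample size be an independent Poisson variable $N$ with mean $n$. The counts at the different values of $(Z,T)$ are then independent.

Attach to cell $(i,j)$ the counts in arm $2i$ at times $2j-1$ and $2j$. With $\lambda=m/(4K)$, their means are $((1-\kappa)\lambda,(1+\kappa)\lambda)$ if $(i,j)\in\omega$, and $(\lambda,\lambda)$ otherwise. The laws of all other counts are free of $\omega$.

Let $R_k^x$ be the mixture law of the counts in a block of level $k$ and type $x$. Let $\delta_k$ be the total variation distance between $R_k^0$ and $R_k^1$. The Kullback–Leibler divergence of $R_0^1$ from $R_0^0$ is at most $2\lambda\kappa^2$, so $\delta_0\le\kappa\sqrt\lambda$. Choose
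$$\kappa=\min\{1,\ 80^{-10}\sqrt{K/m}\}.$$
Then $\delta_0\le q_1^{-10}$.

Write $R_{k-1}^x=(1-\delta_{k-1})R+\delta_{k-1}\tilde R^x$ with a common probability law $R$. We can generate a block of level $k$ by *exposing* each of its $q_k^4$ sub-blocks with probability $\delta_{k-1}$, independently of one another and of $\Gamma^x$. Unexposed sub-blocks receive counts from $R$. Exposed ones receive counts from $\tilde R^0$ or $\tilde R^1$, according to their type.

Condition on the exposed set. If it has at most one member, the conditional law of the counts is the same for $x=0$ and $x=1$, because the marginals in Step 2 agree. Therefore
$$\delta_k\le\Pr(\text{at least two sub-blocks are exposed})\le q_k^8\,\delta_{k-1}^2.$$
If $\delta_{k-1}\le q_k^{-10}$, then $\delta_k\le q_k^{-12}\le(2q_k)^{-10}$, because $q_k^2\ge2^{10}$. Hence $\delta_k\le q_{k+1}^{-10}$ for all $k$.

**Step 5: Conclusion.** Let $K^*=\lfloor(J-1)/2\rfloor$, and let $k$ be the largest index with $K_k\le K^*$. Put $M=\lfloor K^*/K_k\rfloor$ and $K=MK_k$. Then $M<q_{k+1}^2$ and $K\ge K^*/2\ge J/8$. In particular, $\kappa$ is at least an absolute constant times $\min(1,J/\sqrt n)$.

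Under prior $x$, place $M$ independent patterns of level $k$ and type $x$ along the diagonal of the $K\times K$ grid, and leave the other cells empty. By Step 3 and (11), with probability one,
$$\mu^+\ge1-\kappa/8\ \text{ under prior }0,\qquad \mu^+\le1-3\kappa/8\ \text{ under prior }1.$$
The two mixture laws of the counts are within $M\delta_k\le80^{-8}$ in total variation.

Randomly ordering the units recovers the Poisson sample from its counts. The event $\{N\ge n\}$ has probability at least $1/2$ and is independent of the pattern and of the sequence of observations. Hence the mixture laws of a sample of fixed size $n$ are within $2\cdot80^{-8}<0.01$.

Any test between the two priors therefore has error probabilities summing to at least $0.99$. So any estimator misses $\mu^+$ by at least half the gap, $\kappa/8$, with probability at least $0.49$ under one of the priors, and hence under some $P_\omega$. This proves (ii).

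By Theorem 2, the true value of $\mu_{01}(J)$ can equal $\mu^+$. A valid upper limit is thus at least $1-\kappa/8$ with probability at least $1-\alpha$ under prior $0$. Under prior $1$, the same event has probability at least $0.99-\alpha$, and on it the limit exceeds $\mu^+$ by at least $\kappa/4$. This proves (iii). ∎

## S5 Proof of the result without monotonicity

*Validity.* Let $w$ be the always-survivor share. A person with $S(1)=1$ who is not an always-survivor violates monotonicity. Hence $p_1-\varepsilon\le w\le p_1$, and the violators among always-survivors have mass at most $\varepsilon'=\varepsilon-p_1+w$.

By (2), the monotone always-survivors with $Y(z)\in B$ have mass at most $v(B)$. The mass of all always-survivors with $Y(z)\in B$ is therefore at most $\min\{w,\nu_z(Y\in B),v(B)+\varepsilon'\}$. Integrating over $B=(y,1]$ gives the bound.

*Attainment.* Fix $w\in[p_1-\varepsilon,p_1]$. By Theorem 2, choose a compatible always-survivor measure $h^*$ with $h^*(Y>y)=v((y,1])$ for all $y$.

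Let $h'$ be the part of $h^*$ of mass $p_1-\varepsilon$ with the largest values of $Y$. Let $h''$ be the part of $\nu_z-h'$ of mass $\varepsilon'$ with the largest values of $Y$. Then $h'+h''$ has mass $w$, and
$$(h'+h'')(Y>y)=\min\{w,\ \nu_z(Y>y),\ v((y,1])+\varepsilon'\}.$$
It remains to realize $h'+h''$ as the always-survivor measure under Assumption 3.

Let $g$ be the part of $\nu_z-h'$ of mass $\varepsilon$ with the largest values of $T$. By Lemma 1(c),
$$(h'+g)(0,t]=\max\{h'(0,t],\ p_1-\bar F_z(t)\}\le D_{1z}(t).$$
By Lemma 2, some compatible law has always-survivor measure $h'+g$. Using auxiliary randomization, split its always-survivors into events $\mathcal E'$ and $\mathcal E''$ on which $(T(z),Y(z))$ has measures $h'$ and $g$. By the choice of $g$, the values of $T(z)$ on $\mathcal E''$ are at least as large as those outside $\mathcal E'\cup\mathcal E''$.

Choose an event $\mathcal F$ disjoint from $\mathcal E'$ and consisting of two parts. On the first, $(T(z),Y(z))$ has measure $h''$. The second lies in $\{T(z)=0\}$ and has probability $p_1-w$. These parts exist because $h''\le\nu_z-h'$ and $p_1-w\le\varepsilon\le1-p_z$. Then $\Pr(\mathcal F)=\varepsilon=\Pr(\mathcal E'')$.

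Now exchange the vectors $(T(j),Y(j))_{j\ge z}$ between $\mathcal E''\setminus\mathcal F$ and $\mathcal F\setminus\mathcal E''$. That is, on each of these events, redraw the vector from its conditional law given the other event. The two events have equal probability, so the law of every arm is unchanged.

People in $\mathcal F\setminus\mathcal E''$ receive an ordered vector whose value of $T(z)$ is at least their old one, so they remain monotone. Violations occur only in $\mathcal E''$, and Assumption 3 holds.

Since $z\ge2$, arm $1$ is unchanged, and all always-survivors lie in $\mathcal E'\cup\mathcal E''$. They are the members of $\mathcal E'$, together with the members of $\mathcal E''$ who now carry a vector from the first part of $\mathcal F$. Their measure is $h'+h''$. The bound is continuous in $w$, so its maximum is attained. ∎

## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics* 36, 1726–1757.

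Arnold, S., Molchanov, I. and Ziegel, J. F. (2020). Bivariate distributions with ordered marginals. *Journal of Multivariate Analysis* 177, 104585.

Buehler, R. J. (1957). Confidence intervals for the product of two binomial parameters. *Journal of the American Statistical Association* 52, 482–493.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Chen, X., Harhay, M. O. and Li, F. (2026). Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. *Journal of the Royal Statistical Society B* 79, 757–777.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87. Gordon and Breach.

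Ferrari, P. A. and Martin, J. B. (2007). Stationary distributions of multi-type totally asymmetric exclusion processes. *Annals of Probability* 35, 807–832.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58, 21–29.

Gao, Z., Ge, S. and Qian, J. (2024). Bridging multiple worlds: Multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.

Glynn, P. W. and Whitt, W. (1991). Departures from many queues in series. *Annals of Applied Probability* 1, 546–572.

Imai, K. (2008). Sharp bounds on the causal effects in randomized experiments with "truncation-by-death". *Statistics & Probability Letters* 78, 144–149.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jiang, Z., Yang, S. and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. *Journal of the Royal Statistical Society B* 84, 1423–1445.

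Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64, 6672–6706.

Johansson, K. (2000). Shape fluctuations and random matrices. *Communications in Mathematical Physics* 209, 437–476.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–1102.

Luo, S., Li, W. and He, Y. (2023). Causal inference with outcomes truncated by death in multiarm studies. *Biometrics* 79, 502–513.

Manski, C. F. (1997). Monotone treatment response. *Econometrica* 65, 1311–1334.

Newman, I. and Varma, N. (2021). New sublinear algorithms and lower bounds for LIS estimation. *Proceedings of ICALP 2021*.

Nutz, M. and Wang, R. (2022). The directional optimal transport. *Annals of Applied Probability* 32, 1400–1420.

Semenova, V., Khandamiryan, G. and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

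Tong, J., Cheng, C., Tong, G., Harhay, M. O. and Li, F. (2024). Doubly robust estimation and sensitivity analysis with outcomes truncated by death in multi-arm clinical trials. arXiv:2410.07483.

Wang, L., Richardson, T. S. and Zhou, X.-H. (2017). Causal analysis of ordinal treatments and binary outcomes under truncation by death. *Journal of the Royal Statistical Society B* 79, 719–735.

Yang, F. and Ding, P. (2018). Using survival information in truncation by death problems without the monotonicity assumption. *Biometrics* 74, 1232–1239.

Yang, F. and Small, D. S. (2016). Using post-outcome measurement information in censoring-by-death problems. *Journal of the Royal Statistical Society B* 78, 299–318.

Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics* 28, 353–368.
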